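# AN ELEMENTARY PROOF OF CONVEX DUALITY FOR CONTROLLED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the state of a system in $\mathbf R^n$ obey

$$dx_s=b(s,x_s,u_s)\,ds+\sigma(s,x_s,u_s)\,dw_s,\qquad x_{t_0}=x_0, \tag{1.1}$$

where $w$ is a Brownian motion and the control $u$ takes values in a compact set $Y$. The quantity to be minimized is

$$J(u)=\mathsf E\Big[\int_{t_0}^T D_s\,l(s,x_s,u_s)\,ds+D_TL(x_T)\Big],\qquad D_s=\exp\Big(-\int_{t_0}^s c(r,x_r,u_r)\,dr\Big). \tag{1.2}$$

The coefficients are bounded and Lipschitz, and $\sigma$ may degenerate. The horizon is either finite, or infinite with $\inf c>0$ and no terminal term.

Fleming and Vermes [5] identified the value of this problem with the upper envelope of the smooth subsolutions of the Hamilton–Jacobi–Bellman equation. We give a short, self-contained proof of their duality theorem. Suppose that $l$ and $L$ are lower semi-continuous and that their negative parts grow more slowly than a fixed weight; polynomial growth is allowed. We show that the envelope equals the minimum of the cost over all measures satisfying Dynkin's formula, and also its minimum over the closure of the occupation measures of controls. If $l$ and $L$ are continuous and grow more slowly than the weight, this number is $\inf J$.

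One correction is necessary. Theorems 4 and 5 of [5] assert equality with $\inf J$ for semi-continuous costs too. That assertion is false, as an example in §6 shows, so the passage to the closure cannot be omitted. Counterexamples for semi-continuous costs were given earlier in [6].

The proof rests on a single backward recursion (§4). Mollifying its solution gives an approximate subsolution. Following its near-minimizers gives a control whose cost is at most the initial value of that subsolution, up to a small error. General costs are then reached by adding smooth functions and taking monotone limits (§§5–6). Beyond Itô's formula and Gronwall's inequality we use only weak* compactness, and the separation theorem in one corollary.

The argument of [5], which extends that of Vinter and Lewis [13], uses Fenchel–Rockafellar duality, an auxiliary smoothing control, semiconcavity and Alexandrov's theorem. Bhatt and Borkar [3] and Kurtz and Stockbridge [10] treat the problem on measures through controlled martingale problems. The shortest earlier route that we know is that of Buckdahn, Goreac and Quincampoix [4] and Goreac and Serea [6]; see also [12]. It applies Krylov's method of shaking the coefficients [9], [2] to the Bellman equation. It therefore draws on the viscosity characterization of value functions, and on the stability of viscosity subsolutions under convex combinations and limits. The recent duality results of [1] also take their smooth approximations from [9], [2].

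Our recursion uses Krylov's idea as well. Shaken and mollified time-discrete problems come from the error analysis of numerical schemes [8]. The closest precedents are [7, §3.2], where an inequality like (4.1) appears, and [11, §4.1], where the Euler scheme is shaken. The point made here is that the recursion by itself supplies both halves of the duality theorem, and that its solution need only be measurable and locally bounded. Thus we need no viscosity solutions, no continuous-time dynamic programming principle, no measurable selection theorem, no abstract duality theorem, and no regularity of any value function.

## 2. The control problem

Let $E=[0,T]\times\mathbf R^n$ if $T<\infty$, and $E=[0,\infty)\times\mathbf R^n$ otherwise. We write $z=(t,x)$ and fix $z_0=(t_0,x_0)\in E$. When $T=\infty$, all terms and conditions at time $T$ are to be omitted.

The set $Y$ is a compact metric space. The functions $b,\sigma,c$ are bounded and continuous on $E\times Y$, and Lipschitz in $z$ uniformly in $y$. We assume $c\ge0$, and $\inf c>0$ if $T=\infty$. The hypotheses of [5, §2] imply these. The class $\mathcal U$ consists of the $Y$-valued processes that are progressively measurable for the filtration of $w$. For $u\in\mathcal U$ we put $z_s=(s,x_s)$, where $x_s$ solves (1.1). The generator is

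$$A\Phi(z,y)=\Phi_t+b\cdot\nabla_x\Phi+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla_x^2\Phi)-c\,\Phi .$$

Fix a *weight*, that is, a smooth function $\gamma\ge1$ on $E$ which tends to infinity with $|z|$, each of whose derivatives is $O(\gamma)$, and which satisfies

$$A\gamma\le-\alpha\gamma\quad\text{for some }\alpha>0. \tag{2.1}$$

Direct differentiation shows that $e^{K(T-t)}\prod_i\cosh px_i$ is a weight if $T<\infty$, $p>0$ and $K$ is large. Likewise $\cosh pt\prod_i\cosh px_i$ is a weight if $T=\infty$ and $p>0$ is small. The weights used in [5] also qualify.

A function is $o(\gamma)$ if its quotient by $\gamma$ tends to zero as $|z|\to\infty$, uniformly in $y$. For functions of $x$ alone we divide by $\gamma(T,\cdot)$. The class $C^2_\gamma$ consists of all $\Phi$ for which $\Phi,\Phi_t,\nabla_x\Phi,\nabla^2_x\Phi$ are continuous and $o(\gamma)$. Its subclass $C^\infty_\gamma$ consists of the smooth functions whose derivatives of every order are $o(\gamma)$.

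A *cost* is a pair $(l,L)$ of lower semi-continuous functions on $E\times Y$ and $\mathbf R^n$, with values in $(-\infty,+\infty]$, whose negative parts are $o(\gamma)$. It is *regular* if $l$ and $L$ are finite, continuous and $o(\gamma)$.

Unbounded costs will be handled by the following lemma.

**Lemma 2.1.** *Let $g\ge0$ be locally bounded on $E$ and $o(\gamma)$. There are $\chi,\eta\in C^\infty_\gamma$ with $\chi\ge g$, $\ -A\eta\ge g$ and $\eta(T,\cdot)=0$.*

PROOF: After scaling, $g\le\gamma$. For $k\ge0$ the set $\{g>2^{-k-1}\gamma\}$ is bounded, so there is $\theta_k\in[\frac12,1)$ with $\gamma^{\theta_k}\ge\gamma/2$ on it. Put

$$\chi=2\sum_{k\ge0}2^{-k}\gamma^{\theta_k}.$$

Where $2^{-k-1}\gamma<g\le2^{-k}\gamma$, the $k$-th term is at least $g$. Hence $\chi\ge g$. Each derivative of $\gamma^\theta$ is $O(\gamma^\theta)$ uniformly in $\theta\in[\frac12,1)$, so $\chi\in C_\gamma^\infty$ by dominated convergence.

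Concavity of the power and $c\ge0$ give $A\gamma^\theta\le\theta\gamma^{\theta-1}A\gamma\le-\frac\alpha2\gamma^\theta$. Thus $A\chi\le-\frac\alpha2\chi$. Take $\eta=(T-t)\chi$ if $T<\infty$, and $\eta=2\chi/\alpha$ otherwise. ∎

Each $u\in\mathcal U$ determines a pair of measures $M^u=(\mu^u,\nu^u)$ on $E\times Y$ and $\mathbf R^n$ through

$$\int f\,d\mu^u=\mathsf E\int_{t_0}^TD_sf(z_s,u_s)\,ds,\qquad \int g\,d\nu^u=\mathsf E\,D_Tg(x_T).$$

Let $\mathcal M^S$ be the set of these pairs. For $M=(\mu,\nu)$ write $\langle l,L;M\rangle=\int l\,d\mu+\int L\,d\nu$, so that $J(u)=\langle l,L;M^u\rangle$.

**Strong Problem.** Minimize $\langle l,L;M\rangle$ over $M\in\mathcal M^S$.

## 3. The weak problem and its dual

Let $\mathcal M^W$ be the set of pairs $(\mu,\nu)$ of non-negative measures which integrate $\gamma$ and $\gamma(T,\cdot)$ respectively and satisfy

$$\Phi(z_0)=\int\Phi(T,\cdot)\,d\nu-\int A\Phi\,d\mu\qquad\text{for all }\Phi\in C^2_\gamma. \tag{3.1}$$

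**Weak Problem.** Minimize $\langle l,L;M\rangle$ over $M\in\mathcal M^W$.

**Dual Problem.** Maximize $\Phi(z_0)$ over the *subsolutions*, that is, over all $\Phi\in C^2_\gamma$ with $A\Phi+l\ge0$ on $E\times Y$ and $\Phi(T,\cdot)\le L$.

**Lemma 3.1.** *Every $(\mu,\nu)\in\mathcal M^S$ belongs to $\mathcal M^W$ and satisfies*

$$\alpha\int\gamma\,d\mu+\int\gamma(T,\cdot)\,d\nu\le\gamma(z_0). \tag{3.2}$$

PROOF: For $m>|z_0|$ let $\kappa$ be the smaller of $T$ and the first time at which $|z_s|=m$. This stopping time is bounded, and Itô's formula gives

$$\Phi(z_0)=\mathsf E\,D_\kappa\Phi(z_\kappa)-\mathsf E\int_{t_0}^\kappa D_sA\Phi(z_s,u_s)\,ds .$$

For $\Phi=\gamma$, (2.1) yields $\mathsf E D_\kappa\gamma(z_\kappa)\le\gamma(z_0)$ and, by Fatou's lemma as $m\to\infty$, also (3.2). For $\Phi\in C^2_\gamma$, the event $\{\kappa<T\}$ contributes to the first expectation at most $\gamma(z_0)\sup_{|z|=m}|\Phi|/\gamma$ in absolute value, which tends to zero. Dominated convergence in the remaining terms gives (3.1). ∎

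We give pairs of measures the weakest topology in which $\langle l,L;\cdot\rangle$ is continuous for every regular cost. After multiplication by $\gamma$ this is the weak* topology of finite measures, in duality with the continuous functions vanishing at infinity. By (3.2) and the Banach–Alaoglu theorem, the closure $\mathcal K$ of $\mathcal M^S$ is compact. The set $\mathcal M^W$ is closed and convex, so it contains $\mathcal K$. Put

$$R(l,L)=\inf_{M\in\mathcal K}\langle l,L;M\rangle .$$

By (3.1), every subsolution satisfies

$$\Phi(z_0)\le\inf_{M\in\mathcal M^W}\langle l,L;M\rangle\le R(l,L). \tag{3.3}$$

Our task is therefore to find subsolutions with $\Phi(z_0)$ close to $R(l,L)$.

## 4. A subsolution and a control from one recursion

**Theorem 1.** *Let $\tau\in[t_0,T]$ be finite. Let $f\ge0$ be bounded and continuous on $E\times Y$, and Lipschitz in $z$ uniformly in $y$. There is a constant $C$ with the following property. For each $\varepsilon\in(0,1)$ there are a control $u\in\mathcal U$ and a smooth function $\Phi$ on $E$, with bounded derivatives of all orders and vanishing for $t\ge\tau$, such that*

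$$A\Phi+f\ge-C\varepsilon\quad\text{on }E\times Y, \tag{4.1}$$

$$\mathsf E\int_{t_0}^\tau D_sf(z_s,u_s)\,ds\le\Phi(z_0)+C\varepsilon. \tag{4.2}$$

PROOF: Below, $C$ denotes constants independent of $\varepsilon$. Extend $b,\sigma,c,f$ to all real $t$ by their values at the nearest time in $E$. Write the equation for $z_s$ as $dz=\beta\,ds+\Sigma\,dw$, where $\beta=(1,b)$ and $\Sigma$ is $\sigma$ with a zero row on top.

Put $h=\varepsilon^8$. Choose a dense sequence $(q_j,y_j)$ in $\mathbf R^{1+n}\times Y$, and let $\beta_j,\Sigma_j,c_j,f_j$ be the values of the data at $(q_j,y_j)$. With $B$ a Brownian motion starting at zero, set

$$P_j\varphi(z)=e^{-hc_j}\,\mathsf E\,\varphi(z+h\beta_j+\Sigma_jB_h).$$

Define $W$ on $\mathbf R^{1+n}$ by

$$W(z)=\begin{cases}0&\text{if }t\ge\tau-2\varepsilon,\\[2pt] \inf\{hf_j+P_jW(z):\ |q_j-z|<\varepsilon\}&\text{if }t<\tau-2\varepsilon.\end{cases} \tag{4.3}$$

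Since $P_jW(t,\cdot)$ involves only $W(t+h,\cdot)$, this defines $W$ on successive time strips of width $h$. The infimum is countable, so $W$ is Borel. By induction, $0\le W\le(\tau-t)^+\sup f$.

*1. The subsolution.* Let $\rho\ge0$ be a smooth probability density supported in the open unit ball of $\mathbf R^{1+n}$. Put $\rho_\varepsilon=\varepsilon^{-1-n}\rho(\cdot/\varepsilon)$ and $\Phi=\rho_\varepsilon*W$. Then $\Phi=0$ for $t\ge\tau$, and on $\{t>-1\}$ its derivatives of order $k$ are $O(\varepsilon^{-k})$.

We have $W(z)\le hf_j+P_jW(z)$ whenever $|z-q_j|<\varepsilon$. For $t<\tau-2\varepsilon$ this is (4.3), and for larger $t$ it holds because $f,W\ge0$. Integrate this inequality against $\rho_\varepsilon(q_j-z)\,dz$. Since $P_j$ commutes with translations, we obtain

$$\Phi(q_j)\le hf_j+P_j\Phi(q_j). \tag{4.4}$$

Let $A_j$ be the operator $A$ with its coefficients frozen at $(q_j,y_j)$. On $\{t>-1\}$ the function $A_j\Phi$ and its gradient are bounded by $C\varepsilon^{-3}$. For $q_j$ in this half-space, Itô's formula gives

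$$P_j\Phi(q_j)-\Phi(q_j)=\int_0^he^{-rc_j}\,\mathsf E\,A_j\Phi(q_j+r\beta_j+\Sigma_jB_r)\,dr\le hA\Phi(q_j,y_j)+C\varepsilon^{-3}h^{3/2}.$$

As $\varepsilon^{-3}h^{1/2}=\varepsilon$, this and (4.4) prove (4.1) at the points $(q_j,y_j)$ of the half-space. Density and continuity give (4.1) everywhere.

*2. The control.* The number $\Phi(z_0)$ is an average of $W$, so there is a point $Z_0$ with $|Z_0-z_0|<\varepsilon$ and $W(Z_0)\le\Phi(z_0)$. For $t<\tau-2\varepsilon$ let $j(z)$ be the least index such that

$$|q_j-z|<\varepsilon\quad\text{and}\quad hf_j+P_jW(z)\le W(z)+\varepsilon h. \tag{4.5}$$

This is a Borel function of $z$. With $s_k=t_0+kh$, define

$$j_k=j(Z_k),\qquad Z_{k+1}=Z_k+h\beta_{j_k}+\Sigma_{j_k}(w_{s_{k+1}}-w_{s_k}),$$

up to the first index $N$ at which the time coordinate of $Z_N$ is at least $\tau-2\varepsilon$. This index is not random, $W(Z_N)=0$, and $\tau-3\varepsilon\le s_N\le\tau$.

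On $[s_k,s_{k+1})$, $k<N$, put $u_s=y_{j_k}$ and $\bar z_s=q_{j_k}$. From $s_N$ on, give $u$ any fixed value. Then $u\in\mathcal U$. Let $\bar D_s=\exp(-\int_{t_0}^sc(\bar z_r,u_r)\,dr)$. Conditioning on the past at time $s_k$ and using (4.5), we find

$$\mathsf E\big[h\bar D_{s_k}f_{j_k}+\bar D_{s_{k+1}}W(Z_{k+1})\big]\le\mathsf E\,\bar D_{s_k}W(Z_k)+\varepsilon h .$$

Sum over $k<N$. Since $\bar D$ is non-increasing and $f\ge0$,

$$\mathsf E\int_{t_0}^{s_N}\bar D_sf(\bar z_s,u_s)\,ds\le\Phi(z_0)+\varepsilon\tau. \tag{4.6}$$

It remains to replace $\bar z$ by the true state $z$ under the control $u$. For $s_k\le s<s_{k+1}$ we have $|\bar z_s-Z_k|<\varepsilon$. Hence

$$\bar z_s=z_0+\int_{t_0}^s\beta(\bar z_r,u_r)\,dr+\int_{t_0}^s\Sigma(\bar z_r,u_r)\,dw_r+e_s,\qquad \mathsf E|e_s|^2\le C(\varepsilon^2+h).$$

Subtracting the equation for $z_s$ gives

$$\mathsf E|\bar z_s-z_s|^2\le C\varepsilon^2+C\int_{t_0}^s\mathsf E|\bar z_r-z_r|^2\,dr .$$

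By Gronwall's inequality, $\mathsf E|\bar z_s-z_s|\le C\varepsilon$ for $s<s_N$. Because $f$ and $c$ are bounded and Lipschitz, removing the bars changes the left side of (4.6) by at most $C\varepsilon$. The interval $[s_N,\tau]$ adds at most $3\varepsilon\sup f$. This proves (4.2). ∎

## 5. Semi-continuous running costs

A lower semi-continuous function $F\ge0$ on $E\times Y$ is the increasing limit of the non-negative, compactly supported Lipschitz functions

$$F_k(z,y)=\min\Big\{(k-|z|)^+,\ \inf_{z',y'}\big[F(z',y')+k|z-z'|+k\operatorname{dist}(y,y')\big]\Big\}. \tag{5.1}$$

The same construction works on $\mathbf R^n$. The usual compactness argument, which also underlies [5, Proposition 7.1], lets us pass to such limits.

**Proposition 5.1.** *For every cost the infimum $R(l,L)$ is attained. If costs $(l_k,L_k)$ increase to a cost $(l,L)$, then $R(l_k,L_k)\uparrow R(l,L)$.*

PROOF: By Lemma 2.1, a cost becomes non-negative after a suitable pair $(\chi,\chi(T,\cdot))$ is added. By (5.1) it is therefore an increasing limit of regular costs. So it defines a lower semi-continuous functional on the compact set $\mathcal K$, and the minimum is attained.

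Suppose $R(l_k,L_k)\le r$ for all $k$. The sets $\{M\in\mathcal K:\langle l_k,L_k;M\rangle\le r\}$ are compact, non-empty and decreasing, so they have a common point. Monotone convergence at that point gives $R(l,L)\le r$. ∎

**Theorem 2.** *For every cost of the form $(l,0)$,*

$$\min_{\mathcal M^W}\int l\,d\mu=\min_{\mathcal K}\int l\,d\mu=\sup\{\Phi(z_0):\ \Phi\in C^2_\gamma,\ A\Phi+l\ge0,\ \Phi(T,\cdot)=0\}.$$

*The supremum is unchanged if $C^2_\gamma$ is replaced by $C^\infty_\gamma$.*

PROOF: Fix a real number $r<R(l,0)$. By (3.3) and Proposition 5.1 it suffices to find a subsolution in $C^\infty_\gamma$ which vanishes at time $T$ and exceeds $r$ at $z_0$.

Lemma 2.1 provides $\eta,\eta_1\in C^\infty_\gamma$, both vanishing at time $T$, with $l-A\eta\ge0$ and $-A\eta_1\ge1$. By (3.1), $R(l-A\eta,0)=R(l,0)+\eta(z_0)$. By (5.1) and Proposition 5.1 there is a compactly supported Lipschitz function $f$ with

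$$0\le f\le l-A\eta,\qquad R(f,0)>r+\eta(z_0).$$

Apply Theorem 1 with $\tau=T$ if $T<\infty$, and otherwise with a time $\tau\ge t_0$ after which $f$ vanishes. Call the resulting function $\Phi_\varepsilon$, and set

$$\Phi=\Phi_\varepsilon-C\varepsilon\,\eta_1-\eta .$$

Then $\Phi\in C^\infty_\gamma$ and $\Phi(T,\cdot)=0$. By (4.1), $A\Phi+l\ge A\Phi_\varepsilon+C\varepsilon+f\ge0$. By (4.2), $\Phi_\varepsilon(z_0)\ge R(f,0)-C\varepsilon$. Hence $\Phi(z_0)>r$ for small $\varepsilon$. ∎

*Remark.* In [5, §3] the weak problem involves $\mu$ alone. There (3.1) is imposed only for functions vanishing at time $T$, and the bound $\int\gamma\,d\mu\le\gamma(z_0)/\alpha$ is added. The first component of every element of $\mathcal K$ is feasible for that problem. Moreover, every feasible $\mu$ satisfies $\Phi(z_0)\le\int l\,d\mu$ for the functions $\Phi$ of Theorem 2. So that problem has the same minimum, and we obtain Theorem 1 and formula (7.3) of [5] for the weak value as defined there.

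## 6. Terminal penalties and the strong problem

**Theorem 3.** *Under the assumptions of §2, for every cost $(l,L)$,*

$$\min_{M\in\mathcal M^W}\langle l,L;M\rangle=\min_{M\in\mathcal K}\langle l,L;M\rangle=\sup\{\Phi(z_0):\ \Phi\in C^2_\gamma,\ A\Phi+l\ge0,\ \Phi(T,\cdot)\le L\}.$$

*The supremum is unchanged if $C^2_\gamma$ is replaced by $C^\infty_\gamma$. If the cost is regular, the common value is $\inf_{u\in\mathcal U}J(u)$.*

PROOF: For a regular cost the functional is continuous, so its infima over $\mathcal M^S$ and $\mathcal K$ agree. For $T=\infty$ the remaining assertions are Theorem 2. Let $T<\infty$ and $r<R(l,L)$.

Choose $\chi$ from Lemma 2.1 with $L+\chi(T,\cdot)\ge0$, and let $F_k$ be the approximations (5.1) of this sum. Mollify $F_k$ to get a smooth compactly supported $g_k$ with $|g_k-F_k|\le2^{-k}$. The functions

$$G_k(t,x)=g_k(x)-3\cdot2^{-k}-\chi(t,x)$$

lie in $C^\infty_\gamma$, and $G_k(T,\cdot)\uparrow L$. By Proposition 5.1 one of them, say $G$, satisfies $R(l,G(T,\cdot))>r$. By (3.1),

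$$R(l+AG,0)=R(l,G(T,\cdot))-G(z_0)>r-G(z_0).$$

Theorem 2 now gives $\Phi\in C^\infty_\gamma$ with $A\Phi+l+AG\ge0$, $\Phi(T,\cdot)=0$ and $\Phi(z_0)>r-G(z_0)$. Then $\Phi+G$ is a subsolution for $(l,L)$ which exceeds $r$ at $z_0$. Together with (3.3) and Proposition 5.1, this proves the theorem. ∎

**Corollary.** *$\mathcal M^W$ is the closed convex hull of $\mathcal M^S$.*

PROOF: The hull is contained in $\mathcal M^W$. If some $M\in\mathcal M^W$ lay outside it, the separation theorem would give a regular cost with $\langle l,L;M\rangle<\inf J$, contrary to Theorem 3. ∎

The same argument with Theorem 2 in place of Theorem 3 proves the corollary for $\mu$ alone, which is its form in [5, §5].

*Example.* The last assertion of Theorem 3 fails for general semi-continuous costs. Take $n=1$, $T=1$, $z_0=(0,0)$, $Y=[-1,1]$, $b=y$, $\sigma=c=0$, $L=0$ and

$$l(t,x,y)=1_{\{x\ne0\}}+1-y^2 .$$

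These data satisfy the hypotheses of [5]. The derivative of an absolutely continuous path vanishes almost everywhere on its zero set. So $u_s=0$ for almost every $s$ with $x_s=0$, and $l\ge1$ almost everywhere along every trajectory. Thus $\inf J=1$, attained by $u=0$.

Now let $u$ alternate between $1$ and $-1$ on intervals of length $1/k$. The measures $\mu^u$ converge to $dt\otimes\delta_0\otimes\frac12(\delta_1+\delta_{-1})$, which has cost zero. Hence the weak value and the envelope are both $0$. The step that fails in [5, §7] is the claim that a lower semi-continuous functional has the same infimum over a set as over its closed convex hull.

*Remark on unbounded coefficients.* A remark in [5, §2] also allows coefficients of linear growth. Suppose that $b$ and $\sigma$ satisfy the assumptions of §2 except for boundedness. Take $\gamma=e^{K(T-t)}(1+|x|^2)^{p/2}$ with $p>0$ and $K$ large if $T<\infty$, and $\gamma=(1+|z|^2)^{p/2}$ with $p>0$ small if $T=\infty$. Add the condition $A\Phi=o(\gamma)$ to the definitions of $C^2_\gamma$ and $C^\infty_\gamma$. Then (2.1) holds, and $A\gamma^\theta=O(\gamma^\theta)$ uniformly in $\theta\in[\frac12,1)$. Theorems 2 and 3 remain true, and only the proof of Theorem 1 needs adjusting.

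In (4.3), put $W=0$ also where $|x|\ge1/\varepsilon$. Inequality (4.4) persists because $f,W\ge0$, and $\Phi$ now has compact support in $\{t\ge-1\}$. Off this support (4.1) is trivial. On it the coefficients are bounded, so (4.1) follows as before once $h\le\varepsilon^2$ is chosen small enough.

In step 2, impose only the first condition of (4.5) where $|x|\ge1/\varepsilon$. The inequalities of Doob and Gronwall give $\mathsf E\max_{k\le N}|Z_k|^2\le C$. This preserves the bound on $e_s$, and shows that the chain enters $\{|x|\ge1/\varepsilon\}$ with probability at most $C\varepsilon^2$. Stopping the summation at that entrance gives (4.6) with an additional error $C\varepsilon^2$, and (4.2) follows as before.
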